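# Counting Non-trivial Balancing Sets of Signed Matrix-Weighted Networks with Definite Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected scalar-weighted signed network can polarize along at most one bipartition of its agents. A matrix-weighted network has one such bipartition for each of its non-trivial balancing sets. We ask how many there can be when the absolute weights across every cut have a positive definite sum. For $n$ agents of dimension $d$, linear algebra gives the bound $n^{d-1}$. We show that the true exponent is polylogarithmic in the dimension: for fixed $d\ge2$ and all sufficiently large $n$, the maximum is at least of order $n^{\lfloor\log_2d\rfloor}$ and at most $n^{c(\ln d)^{10}}$, where $c$ is an absolute constant. For planar networks under the same cut condition, the bound $n^{10\ln d}$ holds for all $n$ and $d$, and the logarithmic order of this exponent is optimal. If connectivity is required only in the directions of the steady states being counted, the exponent $d-1$ is attained.

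## 1. Introduction

Structural balance determines the outcome of the consensus protocol with antagonistic interactions. By Altafini (2013), the agents of a connected scalar-weighted network either converge to zero or split into two opposing groups. The groups depend on the network and not on the initial state.

Semi-definite matrix weights change this picture (Trinh et al. (2018); Pan et al. (2019)). Wang et al. (2020) introduced the non-trivial balancing set (NBS), a set of edges whose negation balances the network and whose weights share a nonzero null vector. They proved that these sets correspond to the bipartite steady states, and that bipartite consensus requires exactly one of them. Wang et al. (2023) gave further sufficient conditions for bipartite consensus, again assuming uniqueness. When uniqueness fails, the initial state selects among several bipartitions. Their number does not appear to have been studied.

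The closest results concern graphs. Lacasse (2020) studied disjoint balancing sets without weight matrices. Near-minimum cuts are counted by random contraction (Karger and Stein (1996)). That method extends to edges that fail in groups (Ghaffari et al. (2017)) and to quotients of certain polymatroids (Chandrasekaran et al. (2026)). These results count edges or groups of edges, whereas an NBS is limited only by its rank. Fomin et al. (2024) allowed any monotone submodular cost. On planar graphs they found a cut of minimum integer cost $k$ in time with exponent $O(\log k)$, and they proved a matching oracle lower bound. Their algorithm finds cycles and reaches cuts through planar duality.

In this paper, we count the NBSs of *cut-definite* networks, which are the networks that are connected in every direction of the state space. The main result holds for arbitrary topologies: for fixed $d$ and large $n$, the exponent of $n$ is at most $c(\ln d)^{10}$. We also give an exponent $O(\ln d)$ when a fixed minor is excluded, and a planar construction with exponent $\lfloor\log_2d\rfloor$.

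Notation is fixed in §2, the question is posed in §3, and cut-definite networks are introduced in §4. The bounds are proved in §5 and illustrated in §6. We conclude in §7. The Appendix proves the lemma on random cuts behind the main result.

## 2. Preliminaries

### 2.1. Notation

For a nonzero positive or negative semi-definite matrix $A$, let $\mathrm{sgn}(A)=\pm1$ be its sign and $|A|=\mathrm{sgn}(A)A$. Its null space is $\mathrm{null}(A)$. For a set, $|\cdot|$ is the cardinality. The Kronecker product is $\otimes$.

### 2.2. Graph Theory

A network $\mathcal G$ is a connected simple undirected graph on $V=\{1,\dots,n\}$. Each edge $e=(i,j)$ has a nonzero symmetric weight $A_e=A_{ij}\in\mathbb R^{d\times d}$ with $|A_e|\succeq0$. A cycle is *negative* if it has an odd number of negative edges.

A set $S\subset V$ *separates* two nodes if it contains exactly one of them. It *cuts* an edge if it separates its ends, and it *splits* a node set if it separates two of its members. The edges cut by $S$ form $\partial S$, which is called a *cut* when $\emptyset\ne S\ne V$.

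A bipartition is encoded by $\sigma\in\{\pm1\}^n$ with $\sigma_1=1$. One part may be empty.

**Definition 1** (Wang et al. (2020)). The *balancing set* of $\sigma$ and its null space are
$$F(\sigma)=\{(i,j):\mathrm{sgn}(A_{ij})=-\sigma_i\sigma_j\},\qquad N(\sigma)=\bigcap_{e\in F(\sigma)}\mathrm{null}(A_e),$$
where the empty intersection is $\mathbb R^d$. The set $F(\sigma)$ is an NBS if $N(\sigma)\neq\{0\}$.

If $S=\{i:\sigma_i\ne\sigma_i'\}$, then
$$\partial S=F(\sigma)\,\triangle\,F(\sigma').\tag{1}$$
In particular, distinct bipartitions have distinct balancing sets.

## 3. Problem Formulation and Motivation

The states $x_i\in\mathbb R^d$ follow the protocol
$$\dot x_i=-\sum_{j\sim i}|A_{ij}|\big(x_i-\mathrm{sgn}(A_{ij})x_j\big),\tag{2}$$
or $\dot x=-Lx$. Every trajectory converges to the orthogonal projection of $x(0)$ onto $\mathrm{null}(L)$.

**Lemma 1** (Wang et al. (2020), Theorem 1). *The vector $\sigma\otimes v$ lies in $\mathrm{null}(L)$ if and only if $v\in N(\sigma)$.*

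Indeed, $(\sigma\otimes v)^TL(\sigma\otimes v)=4\sum_{e\in F(\sigma)}v^T|A_e|v$. The number of NBSs is therefore the number of bipartitions along which (2) can polarize.

**Example 1.** Take a triangle with
$$A_{23}=-\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad A_{13}=-\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad A_{12}=-\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
Each single edge is an NBS, so each agent can end up opposed to the other two. Yet any two of the absolute weights have a positive definite sum. No agent is cut off from the others in any direction.

If all weights share a null vector, then all $2^{n-1}$ bipartitions give NBSs, simply because the agents do not communicate in that direction. We wish to count the NBSs that remain when such disconnection is excluded.

## 4. Cut-definite Networks

**Definition 2.** A network is *cut-definite* if $\sum_{e\in\partial S}|A_e|\succ0$ for every cut $\partial S$. We write $f(n,d)$ for the largest number of NBSs of a cut-definite network with $n$ agents of dimension $d$.

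For $v\ne0$, let $\mathcal G_v$ be the scalar network with weights $v^TA_ev$, with zero weights omitted.

**Lemma 2.** *The following properties are equivalent:*1. *$\mathcal G$ is cut-definite;*
2. *$\mathcal G_v$ is connected for every $v\ne0$;*
3. *the balanced network obtained by negating a balancing set of $\mathcal G$ has a unique NBS.*

*Proof.* By (1), the balancing sets of a balanced network are the empty set and the cuts. Each property thus says that no nonzero vector is annihilated by all weights of a cut. ∎

**Remark 1.** For $d=1$, cut-definiteness is ordinary connectivity. A spanning tree of definite edges, as assumed in Theorem 3 of Wang et al. (2020), implies cut-definiteness and allows at most one NBS. Example 1 shows that cut-definiteness alone allows more.

## 5. Main Results

### 5.1. General Networks

The following lemma is proved in the Appendix. A set of edges is called *independent* if the vectors they carry are linearly independent.

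**Lemma 3.** *There is an absolute constant $c_*$ such that the following holds for each $w\ge2$ and all $n$ sufficiently large in terms of $w$. Let the edges of a multigraph $\Gamma$ on $V$ carry vectors of a $w$-dimensional space, and suppose that the vectors of every cut span this space. For every random nonempty set $S\subset V\setminus\{1\}$, there is a nonempty independent set $P$ with*
$$\Pr(P\subset\partial S)>n^{-c_*(\ln w)^9|P|/w}.$$

**Theorem 1.** *There is an absolute constant $c$ such that, for each $d$ and all $n$ sufficiently large in terms of $d$, a cut-definite network has at most $n^{c(\ln d)^{10}}$ NBSs.*

*Proof.* Take $c=c_*+1$. For a subspace $W$, put $\Omega(W)=\{\sigma:N(\sigma)\cap W\ne\{0\}\}$. Suppose that the bound fails, and choose $W\neq\{0\}$ of least dimension $w$ such that $|\Omega(W)|>n^{c(\ln w)^{10}}$. By (1) and cut-definiteness, the spaces $N(\sigma)$ meet pairwise in $\{0\}$, so $w\ge2$.

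Write each $|A_e|$ as a sum of matrices $aa^T$. Replace $e$ by parallel edges of the same sign carrying the functionals $v\mapsto a^Tv$ on $W$. Every cut of the resulting multigraph spans the dual of $W$.

Let $\sigma$ be uniform on $\Omega(W)$, and let $P$ be independent with $|P|=r\ge1$. If $P\subset F(\sigma)$, then $\sigma\in\Omega(W')$, where $W'\subset W$ is the common kernel of $P$ and has dimension $w-r$. This is impossible for $r=w$. For $r<w$, the choice of $W$ gives
$$\Pr(P\subset F(\sigma))\le n^{-c[(\ln w)^{10}-(\ln(w-r))^{10}]}\le\kappa^{-r},\qquad \kappa=n^{c(\ln w)^9/w}.$$

Draw two independent copies $\sigma,\sigma'$ and condition on $\sigma\ne\sigma'$, which has probability at least $1/2$. Let $S$ be the set on which they differ. By (1), each edge of $\partial S$ lies in $F(\sigma)$ or $F(\sigma')$. Hence
$$\Pr(P\subset\partial S)\le2(2/\kappa)^r\le(4/\kappa)^r .$$
For large $n$, this contradicts Lemma 3. ∎

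### 5.2. Networks with an Excluded Minor

The next bounds hold for all $n$ and $d$.

**Theorem 2.** *A cut-definite network has at most $\sum_{j\le J}\binom{n-1}{j}\le n^J$ NBSs, where:*

1. *$J=d-1$ for any topology;*
2. *$J=\lfloor2\Delta\ln d\rfloor$ if every simple minor of the graph has a node of degree at most $\Delta$.*

*In particular, a planar cut-definite network has at most $n^{10\ln d}$ NBSs.*

*Proof.* We construct a binary decision tree. At each tree node, $V$ is partitioned into connected clusters, and the signs within each cluster are fixed up to a common reversal. We also keep a nonzero subspace $W$ containing $N(\sigma)$ for every $\sigma$ consistent with these signs. At the root, the clusters are singletons and $W=\mathbb R^d$.

A *bundle* consists of the edges between two clusters that enter the balancing set under a given one of their two relative orientations. Choose a bundle, merge its clusters, and branch on the orientation. In the branch where the bundle enters the balancing set, intersect $W$ with the null spaces of its edges. Call this branch *marked*, and discard it if the intersection is zero.

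Every NBS reaches a leaf at depth $n-1$, and a leaf is determined by the depths of its marked branches. It remains to bound the number of marks.

The bundles leaving a cluster form a cut, so their null spaces have no common nonzero vector in $W$. Choosing a bundle that reduces $\dim W$ proves part 1.

In part 2, some cluster has at most $\Delta$ neighboring clusters and hence at most $2\Delta$ bundles. One of these reduces $\dim W$ by at least $\dim W/(2\Delta)$. After $j$ marks we have $1\le d(1-\frac1{2\Delta})^j$, so $j\le2\Delta\ln d$. For planar graphs, $\Delta=5$. ∎

By Mader (1967), the graphs excluding any fixed minor satisfy part 2 for some fixed $\Delta$.

### 5.3. A Lower Bound and Two Counter Examples

The construction below realizes with matrices the rank-halving pattern that Fomin et al. (2024) used in their oracle lower bound.

**Theorem 3.** *Let $d\ge2$, $k=\lfloor\log_2d\rfloor$ and $n\ge2k+1$. There is a planar cut-definite network with at least $(n/k)^k$ NBSs.*

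*Proof.* Put $m=\lfloor(n-1)/k\rfloor+1$, so that $m\ge\max\{3,n/k\}$. Take $k$ negative cycles of length $m$ sharing one node. Attach any remaining nodes by pendant definite edges.

Let $a_j=(1,j)^T$ and $v_j=(j,-1)^T$. Give edge $j$ of cycle $i$ the absolute weight
$$\big(I_2\otimes\cdots\otimes a_ja_j^T\otimes\cdots\otimes I_2\big)\oplus I_{d-2^k},$$
with $a_ja_j^T$ in the $i$th of $k$ factors. Every cut contains a pendant edge or two edges of one cycle, so the network is cut-definite.

Any choice of one edge $j_i$ from each cycle $i$ is a balancing set. Its weights annihilate $(v_{j_1}\otimes\cdots\otimes v_{j_k})\oplus0$. This gives $m^k$ NBSs. ∎

**Corollary 1.** *We have $f(n,2)=n$ for $n\ge3$. For fixed $d\ge2$,*
$$\lfloor\log_2d\rfloor\le\limsup_{n\to\infty}\frac{\ln f(n,d)}{\ln n}\le c(\ln d)^{10}.$$
*For planar cut-definite networks, the corresponding exponent lies between $\lfloor\log_2d\rfloor$ and $10\ln d$.*

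*Proof.* Combine Theorems 1–3. ∎

The next two examples show the role of the assumptions in Theorem 1.

**Example 2.** Take $d-1$ negative cycles of length $m$ sharing one node. Give them absolute weights $a_ea_e^T$, with any $d$ of the vectors $a_e$ independent. Each choice of one edge per cycle is an NBS whose null space is a line, spanned by some $v$. No other weight annihilates $v$, so $\mathcal G_v$ is connected. There are $m^{d-1}$ such NBSs. Connectivity in the directions of the steady states being counted therefore allows the exponent $d-1$.

**Example 3.** Take nodes $i,i'$ for $1\le i\le d$, and join $i$ to $i'$ with weight $I_d$. Let $e_1,\dots,e_d$ be the standard basis, and for $i<j$ put
$$A_{ij}=(e_i+e_j)(e_i+e_j)^T,\qquad A_{ij'}=-(e_i-e_j)(e_i-e_j)^T.$$
A cut with no definite edge divides the indices into two nonempty classes. It contains both weights for every pair taken from different classes, so the network is cut-definite.

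Whenever $\sigma_{i'}=\sigma_i$ for all $i$, we have $(\sigma_1,\dots,\sigma_d)^T\in N(\sigma)$. Hence $f(2d,d)\ge2^{d-1}$, and Theorem 1 does need $n$ to be large in terms of $d$.

## 6. Numerical Example

Join two copies of the triangle in Example 1 at node 1. Replace each weight $A$ by $A\otimes I_2$ in the first copy and by $I_2\otimes A$ in the second. The result is cut-definite, with $n=5$ and $d=4$.

Each choice of one edge per triangle is an NBS, so nine of the sixteen bipartitions occur at steady states. The six edges impose twelve independent equations on twenty coordinates, so $\dim\mathrm{null}(L)=8$. The number of polarizations can thus exceed the dimension of the steady-state space.

## 7. Concluding Remarks

Connectivity in every direction does not make the NBS unique. For fixed dimension, however, it limits the number of NBSs to a power of $n$ whose exponent is polylogarithmic in $d$. For planar networks, this exponent has order exactly $\log d$.

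We have not closed the gap between $\log d$ and $(\log d)^{10}$ for general networks. The constants in Theorem 1 are large, so it improves on the exponent $d-1$ only in very high dimension. Even for $d=3$, we know only that the exponent lies between 1 and 2.

## Appendix

We prove Lemma 3 by contradiction. If no independent set is likely to be cut, we show that a nonempty ball of nodes can be shrunk indefinitely. Each step discards the edges whose vectors lie in a subspace, and the task is to keep the total dimension discarded below $w$.

Three known ideas are used. Conditioning on a set that is contained too often comes from Alweiss et al. (2021) and Kupavskii and Zakharov (2024). Counting cells by deleting one sample follows Clarkson and Shor (1989) and Haussler (1995). The final schedule adapts the idea of logarithmic rebuilding (Bentley and Saxe (1980)).

### 1. Configurations

Fix $w\ge2$ and let $n$ be large. Constants in $O(\cdot)$ are absolute, while $o(\cdot)$ refers to $n\to\infty$ with $w$ fixed. Put
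$$\Lambda=\lceil\log_2w\rceil+1,\quad K=2^\Lambda,\quad q=n^{1/K},\quad t=\lfloor q^{1/40}\rfloor,\quad\ell=\ln n,\quad\rho=\tfrac14\,32^{-K}.$$
For each *level* $a\in\{0,\dots,\Lambda\}$, put $\lambda_a=(2\Lambda-a)\eta$. Here $\eta=c_2\Lambda^8$, and the absolute constant $c_2$ is chosen last.

For a proper subspace $R$, let $\Gamma_R$ consist of the edges whose vectors lie outside $R$. It is connected because every cut spans.

For a law $\nu$ on subsets of $V$, let $\delta_\nu(y,z)$ be the probability of separating $y$ and $z$. This is a pseudometric. The *length* of an edge is the distance between its ends. Let $B_\nu(y,r)$ be the set of nodes reachable from $y$ by paths of $\Gamma_R$ that stay within distance $r$ of $y$. Then
$$y'\in B_\nu(y,r)\implies B_\nu(y',r')\subset B_\nu(y,r+r').\tag{3}$$

We say that $\nu$ has *debts* $D_0,\dots,D_\Lambda\ge0$ modulo $R$ if
$$\nu(P\subset\partial S)\le q^{D_a-\lambda_a|P|}$$
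for all $a$ and all $P$ independent modulo $R$. These bounds are preserved by enlarging $R$ and by averaging laws. Conditioning on an event of probability at least $q^{-u}$ adds at most $u$ to each debt.

A *configuration* is a triple $(R,\nu,y)$, together with debts, such that $R$ is proper, $D_\Lambda\le\lambda_\Lambda-5$, and $B:=B_\nu(y,\rho)\ne V$. Its edges have length at most $q^{-5}$. Lemmas 5 and 7 produce a new configuration *provided that* the new $R$ is proper and the new $D_\Lambda$ is at most $\lambda_\Lambda-5$. Both conditions are checked in Part 4.

**Lemma 4.** *Suppose that $R$ is proper, the edges of $\Gamma_R$ have length at most $q^{-4}$, and $B_\nu(y,q^{-2})\ne V$. Then conditioning $\nu$ on some event of probability at least $q^{-4}$ gives a law $\nu'$ with $B_{\nu'}(y',\rho)\subset B_\nu(y,q^{-2})$ for some $y'$.*

*Proof.* Put $M=32^K$, and start with $y'=y$ and $r=q^{-2}$. Suppose that $B_\nu(y',r/2)$ contains more than $M$ nodes pairwise more than $r/16$ apart. Their balls of radius $r/32$ are disjoint subsets of $B_\nu(y',r)$. Replace $(y',r)$ by the center and radius of the smallest one. Each replacement divides the size by at least $M$, so the process ends with $r\ge q^{-3}$.

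There is now a set of at most $M$ nodes of $B_\nu(y',r/2)$, including $y'$, that comes within $r/16$ of every node of this ball. Condition on the event that $S$ splits this set. Its probability is at most $Mr/2$.

Any path from $y'$ that leaves the ball first visits a node $z$ of the ball with $\delta_\nu(y',z)\ge r/4$, and such paths exist. With probability at least $3r/16$, the set $S$ separates $y'$ both from $z$ and from the chosen node nearest $z$. The conditioning event therefore has probability at least $q^{-4}$. Moreover, $\delta_{\nu'}(y',z)\ge3/(8M)>\rho$, which proves the inclusion. ∎

Given a configuration, write $\delta=\delta_\nu$ and $B_0=B_\nu(y,\rho/2)$. Choose a maximal set $\mathcal Y\subset B_0$ with pairwise distances greater than $2/q$. A path from $y$ leaving $B_0$ shows that $|\mathcal Y|\ge q^{1/2}$. For $p\in\mathcal Y$ and $0\le h\le\Lambda$, put
$$Z_h(p)=\{z\in B_\nu(y,\rho/2+h/q):\delta(z,p)\le(h+2)/q\}\subset B.$$
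Let $\pi_j(p)$ be the probability that some node of $Z_0(p)$ is separated from $p$ by each of $j$ independent samples from $\nu$.

The *index* of the configuration is the least integer $k\ge1$ such that
$$|\mathcal Y|\le q^k,\qquad\pi_{8k}(p)\le q^{-4k}\quad\text{for all }p\in\mathcal Y.\tag{4}$$
Since $\pi_j(p)\le n(2/q)^j$, we have $k\le K$. A large index lets us shrink $B$ quickly, and a small index lets us reset debts cheaply.

### 2. Shrinking the Ball

**Lemma 5.** *For a configuration of index $k$, there is a gain $\gamma\in[k/6,\log_q|B|]$ with the following property. For any level $a\ge1$, one can pass to a configuration in which:*

- *$\log_q|B|$ has decreased by at least $\gamma$;*
- *$\dim R$ has increased by $O((\gamma+kD_{a-1})/\eta)$;*
- *$D_b$ has increased by at most $5$ for $b\ge a$, and by $O(\Lambda(\gamma/k+D_a))$ for $b<a$.*

*Proof.* If $k=1$ or $|\mathcal Y|>q^{k-1}$, take $\gamma=\log_q|\mathcal Y|\ge k/2$. Apply Lemma 4 to the smallest of the disjoint balls $B_\nu(p,q^{-2})$, $p\in\mathcal Y$.

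Otherwise, put $j=8(k-1)\ge4k$. By minimality of $k$, some $p$ has $\pi_j(p)>q^{-j/2}$.

*A small intersection.* Draw independent samples $S_1,\dots,S_j$. Let $T(J,h)$ consist of the nodes of $Z_h(p)$ separated from $p$ by every $S_i$ with $i\in J$. Put $s(J,h)=\log_q(|B|/|T(J,h)|)$.

We have $\mathbb E|T(J,h)|\le|B|q^{-|J|+o(1)}$. By Markov's inequality, except with probability $q^{-5j/8+o(1)}$,
$$s(J,h)\ge j/8\ge1\quad\text{whenever }|J|\ge3j/4\text{ and }h\le\Lambda.\tag{5}$$
Suppose that (5) holds and $T(\{1,\dots,j\},0)\neq\emptyset$. Put $\Delta=\lfloor j/(4\Lambda)\rfloor$. We claim that some $J$ with $|J|\ge3j/4$ and some $h<\Lambda$ satisfy $T(J,h)\neq\emptyset$ and
$$s(J',h+1)\ge s(J,h)/2\quad\text{for all }J'\subset J\text{ with }|J\setminus J'|\le\Delta.\tag{6}$$
To see this, start at $(\{1,\dots,j\},0)$ and pass to a violating pair $(J',h+1)$ whenever possible. Initially $s\le2^\Lambda$, so $\Lambda$ such steps would contradict (5).

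At a cost of a factor $q^{o(1)}$ in probability, fix $J$, $h$ and $s=\lfloor s(J,h)\rfloor\ge j/8$. Averaging over $B$ gives a node $y'\in Z_h(p)$ and an event $\mathcal E$ on which these choices are valid and $y'\in T(J,h)$, with
$$\Pr(\mathcal E)\ge q^{-j/2-s-1-o(1)}\ge q^{-7s}.$$

*The debts.* Choose disjoint edge sets $Q_i$, $i\in J$, whose union is independent modulo $R$, so as to maximize $q^{\lambda_am}\Pr(\mathcal E')$. Here
$$m=\sum_{i\in J}|Q_i|,\qquad\mathcal E'=\mathcal E\cap\{Q_i\subset\partial S_i\text{ for all }i\in J\}.$$
Comparison with the empty sets, and independence of the samples, give
$$q^{-7s-\lambda_am}\le\Pr(\mathcal E')\le q^{jD_{a-1}-\lambda_{a-1}m}.$$
Thus $m\le(7s+jD_{a-1})/\eta$. Let $R'$ be spanned by $R$ and the $Q_i$. By maximality, the law of each $S_i$, $i\in J$, given $\mathcal E'$ has zero debt modulo $R'$ at levels $b\ge a$.

Let $f_i$ be the density of this law with respect to $\nu$, and put $u_i=\log_qf_i(S_i)-\lambda_a|Q_i|$. Since $\mathbb E[\prod_i f_i(S_i)\mid\mathcal E']\le1/\Pr(\mathcal E')$,
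$$\Pr\Big(\sum_{i\in J}u_i>7s+1\ \Big|\ \mathcal E'\Big)\le1/q.$$
Also, $f_i$ vanishes unless $Q_i\subset\partial S$, so
$$\Pr(u_i<-D_a-1\mid\mathcal E')\le q^{\lambda_a|Q_i|-D_a-1}\nu(Q_i\subset\partial S)\le1/q.$$
With conditional probability at least $1/2$, all but at most $\Delta$ indices therefore satisfy
$$u_i\le\omega:=\frac{7s+1+j(D_a+1)}{\Delta+1}=O(\Lambda(s/k+D_a)).$$
Fix the set $J'$ of these indices on an event $\mathcal E''\subset\mathcal E'$ of conditional probability at least $2^{-j-1}$.

For $i\in J'$, let $\nu_i$ be the law of $S_i$ given $\mathcal E''$. Its debts modulo $R'$ are at most 1 at levels $b\ge a$. It is supported on $\{Q_i\subset\partial S\}$ and has density at most $q^{\omega+1+\lambda_a|Q_i|}$. Its debts at levels $b<a$ are therefore at most $D_b+\omega+1$.

*The new ball.* Let $\bar\nu$ be the average of $\nu$ and the $\nu_i$, and let $z\in B_{\bar\nu}(y',q^{-2})$. By (3), $z\in Z_{h+1}(p)$. Given $\mathcal E''$, with probability at least $1/2$ no $S_i$ with $i\in J'$ separates $z$ from $y'$, and then $z\in T(J',h+1)$. Hence (6) gives
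$$|B_{\bar\nu}(y',q^{-2})|\le2|B|q^{-s/2}.$$
Take $\gamma=s/3$, and apply Lemma 4 to $(R',\bar\nu,y')$. ∎

### 3. Resetting the Debts

**Lemma 6.** *Let $M=\lceil\log_2n\rceil$, and let $X_0\subset\dots\subset X_M$ be node sets of $\Gamma_R$, with $X_0$ connected. Label $X_M$ with at most $\Pi$ labels. Suppose that a random union $S$ of label classes cuts each edge inside $X_M$ with probability at most $\ell/t^3$, and splits $X_0$ with probability at least $t^{-1/4}$.*

*Then there are $l\ge1$, $G\ge\sqrt t$ and $C\subset X_l$ such that $C$ meets $X_{l-1}$ and has at most $\Pi/G$ labels. Moreover, $O(\Lambda\log_tG)$ values of $S$ together cut every edge from $C$ to $X_l\setminus C$.*

*Proof.* A list of $s$ independent samples partitions $X_l$ into *cells*, the maximal sets split by no sample. Give each triple (index $l$, list, cell) the weight $2^{-l}\Pr(\text{list})$. Let $\Phi(s)\le2n$ be the total weight. It is nondecreasing in $s$.

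Fix an order of the edges. A sample that splits $X_0$ cuts a first edge inside $X_0$. If no earlier sample cuts this edge, the number of cells increases. Thus $\Phi(t)\ge t^{3/4}(1-o(1))$.

Put $h=\ln\Phi$. Then
$$\sum_{s=t+2}^{t^2}\frac{h(s)-h(s-2)}{h(s)}\le2\ln\frac{h(t^2)}{h(t)}=O(\Lambda).$$
Comparing with $\sum1/s$, we can fix $s$ in this range such that
$$\kappa:=2s\big(h(s)-h(s-2)\big)=O(\Lambda\log_t\Phi(s))=O(\Lambda K).$$
Write $\Phi=\Phi(s)$.

Call a sample *pivotal* for a cell if it is the only sample separating that cell from some node of $X_l$. Deleting a sample merges, in pairs, exactly the cells for which it is pivotal. The weighted total number of pivotal samples is therefore $2s(\Phi(s)-\Phi(s-1))\le\kappa\Phi$. The same upper bound holds for lists of length $s-1$.

Call a triple *bad* if its cell $C$ has at most $10\kappa$ pivotal samples and these miss some edge from $C$ to $X_l\setminus C$. We show that bad triples have weight $o(\Phi)$.

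The first missed edge is cut by a non-pivotal sample. At a cost of a factor $s$, assume that this is the last sample. Delete it. Then $C$ remains a cell, and its pivotal samples remain pivotal. Fix the shortened list and $C$, and let $P'$ be the new set of pivotal samples.

- If $|P'|\le\ell^2$, there are at most $(\ell^2+1)^{10\kappa}$ possibilities for the first missed edge. The last sample must cut one of them. This case contributes at most $s\Phi(\ell^2+1)^{10\kappa}\ell/t^3=o(\Phi)$.
- Triples with $|P'|>\ell^2$ have weight at most $\kappa\Phi/\ell^2$. For each member of $P'$, fix a node that it alone separates from $C$. The last sample must separate at least half of these nodes from a fixed node of $C$. Outside an event of probability $n^{-10}$, every pair separated by exactly one of the $s-1$ samples has separation probability at most $20\ell/s$. By Markov's inequality, this case contributes at most $s(40\ell/s)\kappa\Phi/\ell^2+o(1)=o(\Phi)$.

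Triples with $l\ge1$ whose cell meets $X_{l-1}$ have weight at least $\Phi/2-1$. Those with more than $10\kappa$ pivotal samples have weight at most $\Phi/10$. So do those with more than $20\Pi/\Phi$ labels, since distinct cells have disjoint sets of labels. Some triple of the first kind is thus neither bad nor of the other two kinds. Take its cell, its pivotal samples, and $G=\Phi/20$. ∎

**Lemma 7.** *From a configuration of index $k$, for any level $a\ge1$, one can pass to a configuration in which:*

- *$|B|$ has not increased;*
- *$\dim R$ has increased by $O(k\Lambda(D_{a-1}+1)/\eta)$;*
- *$D_b\le4$ for $b\ge a$, and $D_b$ has increased by at most $5$ for $b<a$.*

*Proof. Decomposition.* We remove disjoint events from the sample space of $\nu$ until less than $1/q$ of its mass remains. At each step, let $\tilde\nu$ be $\nu$ conditioned on what remains. Choose $Q$, independent modulo $R$, maximizing $q^{\lambda_a|Q|}\tilde\nu(Q\subset\partial S)$. Remove the remaining part of $\{Q\subset\partial S\}$, and call the conditional law on that part a *piece*.

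The maximum is at least 1, and $\tilde\nu\le q\nu$. Hence $|Q|\le(D_{a-1}+1)/\eta$. Modulo $R+\mathrm{span}\,Q$, the piece has debts at most $D_b+1$ for $b<a$. By maximality, it has zero debt for $b\ge a$.

It suffices to find $O(k\Lambda)$ pieces whose average $\bar\nu$ satisfies
$$B_{\bar\nu}(y',q^{-2})\subset B_0\tag{7}$$
for some $y'$. We then add their sets $Q$ to $R$ and apply Lemma 4.

*Coordinates.* Draw $m=t^3$ laws $\nu_i$ independently from the pieces and the remainder, according to their masses. With independent uniform signs $\xi_{i,S}$, put
$$g_i(z)=\sum_{S\ni z}\xi_{i,S}\sqrt{\nu_i(\{S\})}.$$
Then $\mathbb E(g_i(z)-g_i(z'))^2=\delta(z,z')$. For $z\in B_0$, fix $p(z)\in\mathcal Y$ within distance $2/q$ of $z$. Call $i$ *exceptional* for $z$ if $\delta_{\nu_i}(z,p(z))>t^{-7}$.

With probability $1-o(1)$, the remainder is never drawn and the following statements hold.

1. For all $i,z,z'$, we have $|g_i(z)|\le\ell$ and $|g_i(z)-g_i(z')|\le\ell\sqrt{\delta_{\nu_i}(z,z')}$.
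2. For all $z,z'$, we have $\frac1m\sum_i(g_i(z)-g_i(z'))^2\ge\delta(z,z')-1/t$.
3. Each edge of $\Gamma_R$ has $\nu_i$-length above $t^{-7}$ for at most $\ell$ indices $i$.
4. Each $z\in B_0$ has fewer than $8k$ exceptional indices.

Statements 1 and 2 follow from Hoeffding's inequality, with the squares truncated at $\ell^2$. Statement 3 fails with probability at most $n^2(t^{10}q^{-5})^\ell$.

For statement 4, fix $p$ and $8k$ indices. Suppose that they are all exceptional for some $z$ with $p(z)=p$. One sample from each of their laws then separates $z$ from $p$ every time, with probability at least $t^{-56k}$. Unconditionally, these samples are independent with law $\nu$. By (4), statement 4 fails with probability at most $q^km^{8k}t^{56k}q^{-4k}\le q^{-k}$.

Fix a successful outcome. For $z\in B_0$, put $\hat g_i(z)=g_i(p(z))$ if $i$ is not exceptional for $z$. Otherwise, let $\hat g_i(z)$ be the multiple of $t^{-3}$ nearest $g_i(z)$. Then $|\hat g_i-g_i|\le t^{-3}$. Label $z$ by the vector $(\hat g_i(z))_{i\le m}$. Statements 1–4 give the following.

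- (a) There are at most $q^k(5\ell t^6)^{8k}\le q^{3k}$ labels.
- (b) Along any edge inside $B_0$, at most $\ell$ coordinates change by more than $t^{-2}$.
- (c) For $z,z'\in B_0$, we have $\frac1m\sum_i|\hat g_i(z)-\hat g_i(z')|\ge\delta(z,z')/\ell-1/t$.

*Selection of pieces.* We maintain an index set $I$, a radius $\tau\le1$ and a node $y'\in B_\nu(y,(1-\tau)\rho/2)$. Initially $(I,\tau,y')=(\emptyset,1,y)$. For $r\le\tau$, let $U(r)$ be the set reachable from $y'$ by paths in $B_0$ whose nodes $z$ satisfy
$$\delta(y',z)\le r\rho/2,\qquad|\hat g_i(z)-\hat g_i(y')|\le rt^{-2}\quad(i\in I).$$
Stop if all of $U(\tau/4)$ is at distance less than $\tau\rho/16$ from $y'$.

Otherwise we perform a round that, for some $G\ge\sqrt t$, divides the number of labels in $U(\tau)$ by at least $G$. It adds $O(\Lambda\log_tG)$ indices to $I$, moves $y'$ within $U(\tau/2)$, and divides $\tau$ by a factor between 2 and $O(\ell)$. By (a), there are $O(k)$ rounds. Hence $|I|=O(k\Lambda)$ and $\tau=n^{-o(1)}$ throughout. There are two cases.

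First suppose that some $\hat g_i$ takes $t$ values on $U(\tau/2)$ that are pairwise more than $2t^{-2}$ apart. The intervals of radius $t^{-2}$ around them are disjoint. One of them contains the $i$th coordinate of at most a fraction $1/t$ of the labels in $U(\tau)$. Move $y'$ to a node with its central value, add $i$ to $I$, and halve $\tau$.

Otherwise, for each $i$, the numbers within $t^{-2}$ of $\hat g_i(U(\tau/2))$ have measure at most $6/t$. Choose $i$ uniformly, and choose $u$ uniformly in $[-2\ell,2\ell]$. Put $S=\emptyset$ if $u$ is one of these numbers, and otherwise put
$$S=\{z\in U(\tau/2):\hat g_i(z)<u\}.$$
By (b), this set cuts each edge inside $U(\tau/2)$ with probability at most $\ell/t^3$. By (c), and because we have not stopped, it splits $U(\tau/4)$ with probability at least
$$\frac1{4\ell}\Big(\frac{\tau\rho}{16\ell}-\frac7t\Big)=n^{-o(1)}.$$
Apply Lemma 6 with $X_l=U(\tau/4+l\tau/(4M))$. Add the indices of the resulting values of $S$ to $I$, move $y'$ into $C\cap X_{l-1}$, and divide $\tau$ by $4M$. Paths defining the new $U(\tau)$ stay in $X_l$. They cross none of the selected thresholds, since these are more than $t^{-2}$ from $\hat g_i(y')$. Thus the new $U(\tau)$ lies in $C$, as required.

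At termination $I\ne\emptyset$, because initially some path from $y$ leaves $B_0$. Let $\bar\nu$ be the average of the $\nu_i$, $i\in I$. Consider a path from $y'$ that stays within $\bar\nu$-distance $q^{-2}$ of $y'$.

Suppose that the path has so far stayed in $U(\tau/4)$. Its next node $z$ has $\delta(y',z)\le\tau\rho/8$, so $z\in B_0$ by (3). By statement 1,
$$|\hat g_i(z)-\hat g_i(y')|\le3t^{-3}\le\tau t^{-2}/4\qquad(i\in I).$$
Hence $z\in U(\tau/4)$. The path never leaves this set, which proves (7). ∎

### 4. Proof for Lemma 3

Since $2w\le K<4w$, we have $2\lambda_0/K=O((\ln w)^9/w)$. It suffices to refute the assumption that
$$\Pr(P\subset\partial S)\le q^{-2\lambda_0|P|}\quad\text{for all independent }P.$$

*The first configuration.* Choose $y$ with $\Pr(y\in S)\ge1/n$. Choose an independent $Q$ maximizing $q^{\lambda_0|Q|}\Pr(y\in S,\ Q\subset\partial S)$. Then $|Q|\le K/\lambda_0$. Let $R=\mathrm{span}\,Q$, and let $\nu$ be the law of $S$ given this event. All its debts are zero, and $\delta_\nu(y,1)=1$.

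*The schedule.* Put $\beta=c_1\Lambda^2$, where $c_1$ is a sufficiently large absolute constant, and put $b_a=10\Lambda\beta^{\Lambda-a}$. Keep counters $\theta_0,\dots,\theta_\Lambda$, initially zero. In a configuration of index $k$, proceed as follows.

- **Reset.** If some $a\ge1$ has $\theta_a\ge b_a(2+\log_2k)$, apply Lemma 7 at that level. Set $\theta_a,\dots,\theta_\Lambda$ to zero.
- **Move.** Otherwise, let $\gamma$ be the gain in Lemma 5. Apply that lemma at the largest level $a$ with $\Lambda b_a\ge\gamma/k$. Such a level $a\ge1$ exists because $b_1\ge K$. Increase each counter by $5\Lambda$ plus the stated bound on the increase of its debt.

Consecutive resets have strictly decreasing levels, so at most $\Lambda$ occur in a row. The gains of the moves are at least $1/6$ each, and they sum to at most $K$. The procedure therefore cannot continue indefinitely. We obtain a contradiction by showing that its next step is always valid.

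*The debts.* Inductively,
$$D_a\le\theta_a+5\Lambda,\qquad\theta_a\le(\Lambda+3)b_a,\qquad\text{and hence}\qquad D_a\le3\Lambda b_a.\tag{8}$$
The first inequality holds because the extra $5\Lambda$ in a move covers the resets preceding it.

For the second, consider a move at level $a$. Its choice gives $\Lambda b_a\le\beta\gamma/k$. This also holds for $a=\Lambda$, since $\gamma/k\ge1/6$. Counters at levels $\ge a$ increase by at most $10\Lambda$. The others increase by $O(\Lambda^2b_a)$, which is at most $b_{a-1}$ when $c_1$ is large. Thus a move increases each $\theta_i$ by at most
$$\min\{b_i,\ O(\Lambda\beta\gamma/k)\}.\tag{9}$$
Before a move, $\theta_i<(\Lambda+2)b_i$ for $i\ge1$. Also, the total increase of $\theta_0$ is $O(\Lambda\beta K)\le b_0$. This proves (8).

In particular, $D_\Lambda\le30\Lambda^2\le\lambda_\Lambda-5$ when $c_2$ is large.

*The dimension.* By (8) and Lemma 5, a move adds
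$$O\big((\gamma+k\Lambda\beta b_a)/\eta\big)=O(\Lambda^4\gamma/\eta)$$
dimensions to $R$. By Lemma 7, a reset at level $a$ and index $k$ adds $O(\Lambda^4kb_a/\eta)$.

Charge such a reset to the moves, since $\theta_a$ was last set to zero, that ended with $\theta_a>b_a(1+\log_2k)$. Their increments of $\theta_a$ sum to at least $b_a$. By (9), each began with $\theta_a>b_a\log_2k$. No reset was due at that time, so its index exceeded $k/4$.

If $g$ is the total gain of these moves, (9) now gives $kb_a=O(\Lambda^3g)$. The reset therefore adds $O(\Lambda^7g/\eta)$ dimensions. Each move is charged at most once per level. Consequently, after every step,
$$\dim R=O(\Lambda^8K/\eta)=O(w/c_2).$$
For a sufficiently large absolute constant $c_2$, this is less than $w$. Every step thus produces a configuration, which is the required contradiction. ∎

## References

Altafini, C., 2013. Consensus problems on networks with antagonistic interactions. *IEEE Transactions on Automatic Control* 58.

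Alweiss, R., Lovett, S., Wu, K., Zhang, J., 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194.

Bentley, J.L., Saxe, J.B., 1980. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms* 1.

Chandrasekaran, K., Chekuri, C., Zhu, W., 2026. A polymatroidal perspective on random contraction. arXiv:2609.04521.

Clarkson, K.L., Shor, P.W., 1989. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.

Fomin, F.V., Golovach, P.A., Korhonen, T., Lokshtanov, D., Stamoulis, G., 2024. Shortest cycles with monotone submodular costs. *ACM Transactions on Algorithms* 20.

Ghaffari, M., Karger, D.R., Panigrahi, D., 2017. Random contractions and sampling for hypergraph and hedge connectivity. *Proceedings of SODA*.

Haussler, D., 1995. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* 69.

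Karger, D.R., Stein, C., 1996. A new approach to the minimum cut problem. *Journal of the ACM* 43.

Kupavskii, A., Zakharov, D., 2024. Spread approximations for forbidden intersections problems. *Advances in Mathematics* 445.

Lacasse, N., 2020. Minimal and disjoint negation sets in signed graphs. arXiv:2010.02276.

Mader, W., 1967. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen* 174.

Pan, L., Shao, H., Mesbahi, M., Xi, Y., Li, D., 2019. Bipartite consensus on matrix-valued weighted networks. *IEEE Transactions on Circuits and Systems II* 66.

Trinh, M.H., Nguyen, C.V., Lim, Y.-H., Ahn, H.-S., 2018. Matrix-weighted consensus and its applications. *Automatica* 89.

Wang, C., Pan, L., Shao, H., Li, D., Xi, Y., 2020. Characterizing bipartite consensus on signed matrix-weighted networks via balancing set. arXiv:2011.14105.

Wang, C., Shao, H., Tan, Y., Li, D., 2023. Sufficient conditions on bipartite consensus of weakly connected matrix-weighted networks. arXiv:2307.00824.
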